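# EXACT LIMITS OF THE VALUE OF A SENSOR UNDER ERRORS IN THE PRIOR, ALLOWING FOR DISCONTINUOUS PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision is taken after an exact, real analytic measurement $\pi(\xi)$ of finitely many independent scalar parameters with densities. We determine how far the value of the resulting sensor can jump when the prior is perturbed within this class, weakly and with uniformly integrable densities. The payoff is bounded and satisfies a total boundedness condition, but it may be discontinuous. Call a parameter resonant if it takes part in a local identity $\sum\varphi_j(\xi_j)=\psi(\pi(\xi))$. The limit values fill an interval, except possibly for its right endpoint. The left endpoint is the nominal value. The right endpoint is the supremum of the values obtained when the resonant parameters are also read to finite precision. In particular, the sensor is stable at a prior if and only if the measurement already determines its resonant parameters almost surely.

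## 1. INTRODUCTION

This paper concerns the worth of an inquiry when the prior is known only approximately. Artstein and Wets [1] represent an inquiry by a sensor, the distribution of the posterior that it produces. In [2] they show, for a class of discontinuous payoffs, that convergence of sensors implies convergence of their values. A sensor, however, is computed from a prior and a measurement, and nearby priors need not produce nearby sensors. We determine when they do, and how large the error in the value can be when they do not.

The problem is

$$(*)\qquad \operatorname*{maximize}_{\sigma}\ \int_\Xi f\big(\sigma(\pi(\xi)),\xi\big)\,P(d\xi).$$

Here $\Xi=\Xi_1\times\dots\times\Xi_d$ is a product of open intervals, and the measurement $\pi:\Xi\to\mathbb R^m$ is real analytic and nonconstant. A policy $\sigma$ is a Borel map from $\mathbb R^m$ to a Polish space $X$. The payoff $f$ is fixed, bounded and Borel, and its sections $f(x,\cdot)$ form a totally bounded subset of $L^1(\mu)$ for every probability $\mu$. Nothing is assumed about its discontinuities.

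Denote the value of $(*)$ by $v(\pi,P)$. By measurable selection [3, Chapter 7], this is the value, in the sense of [2], of the sensor $S(\pi,P)$, which is the law of $P(\,\cdot\mid\pi(\xi))$.

Throughout, a *prior* is a product $P=P_1\otimes\dots\otimes P_d$ of absolutely continuous probabilities. We write $P^k\to P$ when the priors converge weakly and their densities are uniformly integrable, for instance uniformly bounded. By the Dunford–Pettis and Vitali–Hahn–Saks theorems this is the same as setwise convergence. It holds if and only if it holds for each marginal.

Call an index $j$ *resonant* if on some open box there is an analytic identity

$$\varphi_1(\xi_1)+\dots+\varphi_d(\xi_d)=\psi(\pi(\xi)) \tag{1.1}$$

with $\varphi_j$ nonconstant. Let $R$ be the set of resonant indices. A *rounding* is a map $b(\xi)=(b_j(\xi_j))_{j\in R}$, where $b_j$ labels the cells of a finite partition of $\Xi_j$ into intervals. Put

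$$v^+(\pi,P)=\sup_b\ v\big((\pi,b),P\big).$$

Our main result, Theorem 5.5, states that $P^k\to P$ implies

$$v(\pi,P)\le\liminf v(\pi,P^k)\le\limsup v(\pi,P^k)\le v^+(\pi,P),$$

and that every number between the two bounds, except possibly the upper one, occurs as a limit. Thus a vanishing error in the prior can make a measurement appear to reveal its resonant parameters, and it can add nothing else. The set $R$ is found by solving one finite linear system.

The discontinuity of the value of information is well known. It motivates the filtration and nested distances of multistage programming [8], [14], which measure the change in information directly. Continuity in the prior is known when the observation is smoothed by noise; see Wu and Verdú [16] and Kara and Yüksel [10]. The latter paper also proves semicontinuity under setwise convergence, which is the easy lower bound above, and shows by an example with oscillating densities that continuity can fail. We know of no earlier formula for the size of the failure.

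Identities of the form (1.1) are familiar obstructions elsewhere, notably in Elekes and Rónyai [6]. For two variables and a scalar $\pi$ without resonance, the estimate of Section 4 is essentially the trilinear inequality of Christ [5], whose qualitative predecessor is due to Joly, Métivier and Rauch [9]. From [5] we take the idea of reducing to a sublevel set problem by local Fourier expansions. For recent work on the regularity of nonlinear images of measures, see [12], [13].

The difficulty specific to our problem is that resonances may be present. One variable has to be controlled while others resonate at arbitrarily higher frequencies. We remove these oscillations by an induction on scales that loses no constant factor.

Section 2 sets out two examples, and Section 3 computes the resonances. Section 4 proves the main estimate, and Section 5 derives the exact limits of the value. We return to the examples in Section 6. Section 7 treats the convergence of the sensors themselves and the estimation of their values from samples.

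## 2. EXAMPLES

**Example 2.1. A newsboy who observes an aggregate.** We use the backorder model of [2]. The demand is $\xi_1\in(0,1)$, the order is $x\in[0,1]$, and

$$f(x,\xi)=\begin{cases} r\xi_1-cx & \text{if } \xi_1\le x,\\ (r-c)\xi_1-K & \text{if } \xi_1>x,\end{cases}$$

with $r,c,K>0$. Before ordering, the newsboy learns the combined demand of his own customers and of other outlets. Two models for this figure, on $\Xi=(0,1)^3$, are

$$\pi_A=\xi_1+\xi_2+\xi_3,\qquad \pi_B=\xi_1+\xi_2\xi_3 .$$

In the second model the outside demand is a market size times a share. We shall see that the first sensor is unstable at every prior and the second is stable at every prior.

Some control of the densities is needed for such a distinction. On a product of finite scenario sets in general position, both measurements are one-to-one and give perfect information.

**Example 2.2. A measurement that is only partly resonant.** On $\Xi=(0,1)^4$ let

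$$\pi(\xi)=\big(\xi_1+\xi_2,\ \xi_1(\xi_3+\xi_4)\big).$$

A small perturbation of the prior lets the fine digits of the first reading disclose $\xi_1$ and $\xi_2$ approximately. If they were known exactly, the second reading would give the sum $\xi_3+\xi_4$, whose fine digits could disclose $\xi_3$ and $\xi_4$ in turn. We shall see that this second disclosure never occurs along a sequence $P^k\to P$.

## 3. RESONANCES OF THE MEASUREMENT

**Notation 3.1.** Let $q$ be the maximal rank of $D\pi$. Choose a $q\times q$ minor $\Delta\not\equiv0$, and let $\varpi$ consist of the corresponding $q$ components of $\pi$. Cramer's rule gives a finite family $\mathcal Y$ of analytic vector fields $Y=\sum Y^j\partial_j$ on $\Xi$ that annihilate $\pi$ and span $\ker D\pi$ wherever $\Delta\neq0$. Near such a point, every analytic function annihilated by $\mathcal Y$ is an analytic function of $\varpi$.

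An index $j$ is *hidden* if $Y^j\not\equiv0$ for some $Y\in\mathcal Y$. Let $H$ be the set of hidden indices. Fix a linear combination $Z$ of the fields in $\mathcal Y$, with constant coefficients, such that $Z^j\not\equiv0$ for all $j\in H$. A point is *generic* if $\Delta\prod_{j\in H}Z^j\ne0$ there. We write $z|_js$ for the point $z$ with its $j$-th coordinate replaced by $s$.

Let $\mathcal A$ be the real vector space of tuples $a=(a_j)_{j\in H}$, with $a_j$ real meromorphic on $\Xi_j$, such that

$$\sum_{j\in H}Y^j(\xi)\,a_j(\xi_j)=0\qquad (Y\in\mathcal Y). \tag{3.1}$$

Let $\mathcal A_j$ be the space of their $j$-th components.

**Lemma 3.2.** The dimension of $\mathcal A$ is at most $d$. An index $j$ is nonresonant if and only if it is hidden and $\mathcal A_j=\{0\}$.

**Proof.** Let $a$ be an analytic solution of (3.1) near a generic point $z$. Then

$$a_j(s)=-\frac1{Z^j(z|_js)}\sum_{l\in H,\ l\ne j}Z^l(z|_js)\,a_l(z_l). \tag{3.2}$$

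This formula extends $a_j$ meromorphically to $\Xi_j$, and (3.1) persists by analytic continuation. It also shows that $a$ is determined by its value at $z$. Finitely many elements of $\mathcal A$ have a common generic point of analyticity, so $\dim\mathcal A\le d$.

Differentiating (1.1) along $\mathcal Y$ shows that $(\varphi_j')_{j\in H}$ solves (3.1). Conversely, take local primitives $\varphi_j$ of a solution for $j\in H$, and take $\varphi_j(s)=s$ for $j\notin H$. Their sum is annihilated by $\mathcal Y$, so it satisfies (1.1) locally. ∎

A generic point is *regular* if none of its coordinates is a pole of the corresponding component of an element of $\mathcal A$. The regular points form an open set of full measure.

A tuple $z=(z^1,\dots,z^N)\in\Xi^N$ determines a grid of $N^d$ points $(z_1^{n_1},\dots,z_d^{n_d})$. Imposing (3.1) only at these points gives a linear system for unknowns $u_j^n$, which stand for $a_j(z_j^n)$. Let $W(z)$ be its solution space. Let $\Gamma(z)\not\equiv0$ be a minor of its matrix of the largest possible size.

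**Lemma 3.3.** Let $N=d+1$. If $\Gamma(z)\ne0$ and all the grid points are regular, then restriction to the grid is an isomorphism from $\mathcal A$ onto $W(z)$.

**Proof.** For arbitrary $N$, let $w_N$ be the minimal dimension of $W(z)$. It is attained wherever the corresponding $\Gamma$ is nonzero. Fix such a $z$ with regular grid points. Restriction is injective by (3.2), so $\dim\mathcal A\le w_N$.

Append to $z$ a point $\xi$ with $Z^j(z^1|_j\xi_j)\ne0$ for all $j\in H$. Formula (3.2) determines the new unknowns from the old ones. Hence $W(z,\xi)\to W(z)$ is injective, and

$$w_{N+1}\le\dim W(z,\xi)\le w_N .$$

If $w_{N+1}=w_N$, this map is onto for every such $\xi$. For each $u\in W(z)$, the functions obtained from $u^1$ by (3.2) then satisfy (3.1) on a dense set. They form an element of $\mathcal A$ that restricts to $u$, so $w_N=\dim\mathcal A$.

Thus $w_N$ decreases strictly until it reaches $\dim\mathcal A$. Since $w_1\le d$, it has done so by $N=d+1$. ∎

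In particular, $R$ can be read off from $H$ and from $W(z)$ for almost any single grid.

## 4. CONTINUITY OF THE INTEGRAL IN A NONRESONANT VARIABLE

This section is local. Around a regular point, take a chart $(\varpi,t)$ that consists of regular points and whose image is a product of balls. Let $U=\prod U_j$ be an open cube around the point, of side at most $1$, with closure in the chart. Fix $\chi\in C_c^\infty(U)$. The positive constants $C,c$ depend only on these data and may change from line to line.

For $h=(h_j)_{j\in H}$ with complex $h_j\in L^2(U_j)$, define $Th$ on $\mathbb R^q$ by

$$\int Th(y)\,\overline{g(y)}\,dy=\int_U\chi(\xi)\prod_{j\in H}h_j(\xi_j)\ \overline{g(\varpi(\xi))}\,d\xi .$$

In the chart, $T$ is integration in $t$ against a smooth, compactly supported weight. So $Th$ is supported in a fixed compact set. If $\prod h_j$ is bounded by $1$ and has Lipschitz constant $\rho\ge1$, then $Th$ is bounded by $C$ and has Lipschitz constant at most $C\rho$.

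For $l\in H$ the map $(\xi_l,\varpi)$ is a submersion, because $Z^l\neq0$. The Cauchy–Schwarz inequality with weight $|h_l|$ therefore gives

$$\|Th\|_2\le C\,\|h_l\|_1\prod_{j\ne l}\|h_j\|_2 . \tag{4.1}$$

Give $\mathcal A_j$ the supremum norm on $U_j$, and give $\prod\mathcal A_j$ the maximum norm. For $a\in\prod\mathcal A_j$ let $\varphi_j^a$ be the primitive of $a_j$ that vanishes at the midpoint of $U_j$, and put $M_ah=(e^{i\varphi^a_j}h_j)_{j\in H}$. If $a\in\mathcal A$, then $\sum\varphi_j^a=\psi_a(\varpi)$ on $U$ for a real function $\psi_a$. Hence

$$T(M_ah)=e^{i\psi_a}\,Th\qquad(a\in\mathcal A). \tag{4.2}$$

We use the following sublevel estimate, a consequence of [11, Proposition 3.4] and compactness. If $V$ is a finite-dimensional space of real analytic functions near a compact box $B$, there are $C_V,c_V>0$ such that

$$\big|\{\xi\in B:\ |w(\xi)|<s\sup_B|w|\}\big|\le C_V\,s^{c_V}\qquad(w\in V,\ s>0). \tag{4.3}$$

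**Lemma 4.1.** Fix such a space $V$ on $\overline U$ and a smooth vector field $Y$. Let $\Phi$ be smooth and real, with $Y\Phi\in V$ and $A=\sup_U|Y\Phi|>0$. Let $|w|\le1$ have Lipschitz constant at most $\rho$, where $\rho\ge1$. Let $|G|\le1$ be smooth with $YG=0$. Then

$$\Big|\int\chi\,e^{i\Phi}\,w\,G\Big|\le C(\rho/A)^c,$$

with constants that may depend also on $V$ and $Y$.

**Proof.** Assume $\rho<A$. Remove the set $|Y\Phi|<sA$ by a smooth cutoff in $Y\Phi/(sA)$. By (4.3) this costs $Cs^c$. The cutoff has gradient $O(1/s)$, since all norms on $V$ are equivalent. One integration by parts along $Y$ bounds the rest by $C\rho/(s^2A)$. Take $s=(\rho/A)^{1/3}$. ∎

**Notation 4.2.** For large $\lambda$, let $\Pi_\lambda$ be the orthogonal projection in $L^2(\mathbb R^q)$ onto frequencies of norm at most $\lambda$. Divide each $U_j$ into equal intervals $J$, of length $\delta\in[\lambda^{-1/2}/2,\lambda^{-1/2}]$ and with midpoints $s_J$. The functions

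$$1_J(s)\,e^{i\zeta s},\qquad \zeta\in(2\pi/\delta)\mathbb Z,$$

form an orthogonal basis of $L^2(U_j)$. For $a\in\mathcal A_j$, let $\Theta_a$ be the orthogonal projection onto the span of those with $|\zeta-a(s_J)|\le\lambda^{0.8}$. These projections commute.

The next lemma says that a factor contributes to $\Pi_\lambda Th$ only if its local frequencies follow a solution of (3.1).

**Lemma 4.3.** There are $C_0,\kappa_0>0$ with the following property. Let $0<\kappa\le\kappa_0$, let $\lambda$ be sufficiently large depending on $\kappa$, and put $\tau=\lambda^{-\kappa}$. Suppose that $\|h_j\|_2\le1$ for all $j\in H$, and that for one index $l$,

$$\|\Theta_ah_l\|_2\le\tau^{C_0}\quad\text{for all }a\in\mathcal A_l\text{ with }\|a\|\le\lambda^{1.2}.$$

Then $\|\Pi_\lambda Th\|_2\le C\tau$.

**Proof.** We take $\kappa_0\le0.05$. Let $g=\Pi_\lambda g$ with $\|g\|_2\le1$, and put $G=\overline\chi\cdot g\circ\varpi$. Then

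$$\|G\|_2\le C,\qquad\|\nabla G\|_2\le C\lambda,\qquad\|YG\|_2\le C\quad(Y\in\mathcal Y).$$

First discard from each $h_j$ the intervals $J$ on which the mean of $|h_j|^2$ exceeds $\tau^{-2}$. Their total length is at most $\tau^2$, so the discarded part has $L^1$ norm at most $\tau$. By (4.1), $Th$ changes by $O(\tau)$. The hypothesis on $h_l$ is preserved.

Choose smooth functions $0\le\omega_j\le1$, with $|\omega_j'|\le C\lambda^{0.6}$, that vanish near the ends of each $J$ and equal $1$ outside a fraction $\lambda^{-0.1}$ of it. Put $\omega=\prod_{j\in H}\omega_j$. By (4.1), replacing $G$ with $\omega G$ changes $\int\prod h_j\,\overline G$ by $O(\lambda^{-0.05})$.

For fixed values of the variables outside $H$, expand $\omega G$ in a Fourier series on each product of intervals $J$. Let $Y_0$ be $Y$ with its coefficients frozen at the centre of that small cube. It differentiates only hidden variables. Summing over the cubes and integrating in the other variables gives

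$$\|Y_0(\omega G)\|_2\le C(\lambda^{0.6}+\delta\lambda),\qquad \|\nabla(\omega G)\|_2\le C\lambda .$$

By Parseval's identity, the part of $\omega G$ with $|\zeta|>\lambda^{1.1}$, or with $|Y_0\cdot\zeta|>\lambda^{0.7}$ for some $Y$, has norm $O(\lambda^{-0.1})$.

For $j\in H$, let $\nu_j$ be the measure on pairs $(s,\zeta)$ whose density, for $s\in J$, is the squared modulus of the coefficient of $1_Je^{i\zeta s}$ in $h_j$. For $j\notin H$, let $\nu_j$ be Lebesgue measure on $U_j$. Each $\nu_j$ has mass at most $1$, and its $s$-marginal has density at most $\tau^{-2}$. Put $\nu=\bigotimes\nu_j$ and

$$E=\big\{(\xi,\zeta):\ |\zeta|\le\lambda^{1.1},\ \ |Y(\xi)\cdot\zeta|\le2\lambda^{0.7}\text{ for all }Y\in\mathcal Y\big\}.$$

The preceding estimates and the Cauchy–Schwarz inequality give

$$|\langle Th,g\rangle|\le C\nu(E)^{1/2}+C\tau .$$

It remains to show that $\nu(E)\le\tau^2$.

Suppose otherwise. Let $N=d+1$, and take $N+1$ independent points from each $\nu_j$, adding a dummy atom if its mass is less than $1$. By Jensen's inequality, applied to one coordinate at a time, all points of the resulting grid lie in $E$ with probability at least

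$$\beta=\tau^{2(N+1)^d}.$$

Let $z$ denote the positions of the first $N$ points. By (4.3), the event $|\Gamma(z)|<\tau^{C_1}$ has probability at most $C\tau^{-2Nd}\tau^{cC_1}$. This is less than $\beta/2$ for a suitable fixed $C_1$.

By Fubini's theorem we can fix the first $N$ points $(z^n,\zeta^n)$ so that their grid lies in $E$, so that $|\Gamma(z)|\ge\tau^{C_1}$, and so that

$$\nu_l\big\{(s,\eta):\ (z^1|_ls,\ \zeta^1|_l\eta)\in E\big\}\ge\beta/2 . \tag{4.4}$$

The array $(\zeta_j^n)$ solves the grid system with residual $O(\lambda^{0.7})$. Correcting the unknowns that belong to the columns of the maximal minor $\Gamma$ gives an exact solution within distance $C\lambda^{0.7}\tau^{-C_1}$. Take $\kappa_0C_1\le0.05$. By Lemma 3.3 there is $a\in\mathcal A$ with

$$|a_j(z_j^1)-\zeta_j^1|\le C\lambda^{0.75}\qquad(j\in H).$$

The functions $|Z^j|$, $j\in H$, are bounded below on $U$, so (3.2) gives $\|a\|\le C\lambda^{1.1}$.

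For a pair $(s,\eta)$ in (4.4), compare (3.2) with the inequality $|Z(z^1|_ls)\cdot(\zeta^1|_l\eta)|\le C\lambda^{0.7}$. This gives $|\eta-a_l(s)|\le C\lambda^{0.75}$. Moreover, $a_l$ varies by $O(\lambda^{0.6})$ on each $J$. Hence $\|\Theta_{a_l}h_l\|_2^2\ge\beta/2$, which contradicts the hypothesis if $C_0=(N+1)^d+1$. ∎

We come to the main estimate. For $u\in L^1(U_l)$ put

$$[u]=\sup_s\Big|\int_{U_l\cap(-\infty,s)}u\,\Big| .$$

**Theorem 4.4.** Let $l$ be a nonresonant index. There are $C,\alpha>0$ such that

$$\|Th\|_2\le C\,[h_l]^\alpha\qquad\text{whenever }\|h_j\|_2\le1\text{ for all }j\in H.$$

The other indices may be resonant.

**Proof.** Fix $h_l$. Let $B(\lambda)$ be the supremum of $\|\Pi_\lambda Th\|_2$ over all choices of the other factors in their unit balls. One integration by parts in $\xi_l$ gives

$$B(\lambda)\le C\lambda\,[h_l]. \tag{4.5}$$

We shall prove that for some $\kappa>0$ and all large $\lambda$, uniformly in $h_l$,

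$$B(\lambda)\le B(\lambda^{0.98})+C\lambda^{-\kappa}. \tag{4.6}$$

This suffices. Summing (4.6) along the sequence $\lambda^{(1/0.98)^n}$ gives $\|Th\|_2\le C\lambda[h_l]+C\lambda^{-\kappa}$ for every large $\lambda$. Optimizing in $\lambda$ proves the theorem.

*Step 1: decomposition.* Let $\tau=\lambda^{-\kappa}$. For each $j\ne l$ start from $h_j$. As long as some $a\in\mathcal A_j$ with $\|a\|\le\lambda^{1.2}$ makes the $\Theta_a$-projection of the current remainder larger than $\tau^{C_0}$ in norm, subtract that projection. This produces at most $K=\tau^{-2C_0}$ mutually orthogonal pieces $h_{j,n}$, with associated elements $a_{j,n}\in\mathcal A_j$, and

$$\sum_n\|h_{j,n}\|_2^2\le1 .$$

For the index $l$ we have $\mathcal A_l=\{0\}$, and we take the single piece $\Theta_0h_l$.

Let $h_j^*$ be the sum of the pieces of $h_j$. Lemma 4.3 applies to each remainder $h_j-h_j^*$, so

$$\|\Pi_\lambda Th\|_2\le\|Th^*\|_2+C\tau. \tag{4.7}$$

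*Step 2: the images of the pieces.* A multi-index $\mathbf n$ selects one piece of each factor. Let $h_{\mathbf n}$ and $a_{\mathbf n}\in\prod\mathcal A_j$ be the corresponding tuples. We claim the following, with $c>0$ independent of $\kappa$.

(i) If $\operatorname{dist}(a_{\mathbf n},\mathcal A)>\lambda^{0.92}$, then $\|Th_{\mathbf n}\|_2\le C\lambda^{-c}$.

(ii) If $a\in\mathcal A$ and $\|a_{\mathbf n}-a\|=O(\lambda^{0.96})$, then $\|(1-\Pi_{\lambda^{0.98}})\,T(M_{-a}h_{\mathbf n})\|_2\le C\lambda^{-c}$.

(iii) If $\|a_{\mathbf n}-a_{\mathbf n'}\|\ge\lambda^{0.94}$, then $|\langle Th_{\mathbf n},Th_{\mathbf n'}\rangle|\le C\lambda^{-c}$.

Write $h_{\mathbf n}=M_{a_{\mathbf n}}u$. By the definition of $\Theta_a$ and the bound $\|a_{\mathbf n}\|\le\lambda^{1.2}$, on every interval $J$ we have

$$\|u_j'\|_{L^2(J)}\le C\lambda^{0.8}\|u_j\|_{L^2(J)}.$$

Extend $u_j$ by zero. The points within $\lambda^{-0.9}$ of an endpoint of some $J$ have measure $O(\lambda^{-0.4})$. Hence a translation by at most $\lambda^{-0.9}$ changes $u_j$ by $O(\lambda^{-0.1})$ in $L^1$.

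Let $L=\lambda^\gamma$, with $0<\gamma<0.1$. Let $w_j$ be the mollification of $u_j1_{\{|u_j|\le L\}}$ at scale $\lambda^{-0.9}$. Then

$$|w_j|\le L,\qquad\operatorname{Lip}w_j\le CL\lambda^{0.9},\qquad\|w_j\|_2\le1,\qquad\|w_j-u_j\|_1\le C/L .$$

By (4.1), replacing $h_{\mathbf n}$ with $\tilde h_{\mathbf n}=M_{a_{\mathbf n}}w$ changes each quantity in (i)–(iii) by $O(1/L)$. It is therefore enough to prove bounds $CL^{2d}\lambda^{-c}$ for the $\tilde h_{\mathbf n}$, and then to fix $\gamma$ small.

For (i), the seminorm $\max_Y\sup_U|\sum_jY^ja_j|$ on the finite-dimensional space $\prod\mathcal A_j$ has kernel $\mathcal A$. So $\Phi=\sum_j\varphi_j^{a_{\mathbf n}}$ satisfies $\sup|Y\Phi|\ge c\lambda^{0.92}$ for some $Y\in\mathcal Y$. Apply Lemma 4.1 with $G=g\circ\varpi$, where $g$ is any smooth function bounded by $1$. This bounds $\|T\tilde h_{\mathbf n}\|_1$ by $CL^d\lambda^{-c}$. Since $|T\tilde h_{\mathbf n}|\le CL^d$, the $L^2$ bound follows.

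For (ii), the function $T(M_{a_{\mathbf n}-a}w)$ has fixed compact support and Lipschitz constant at most $CL^d\lambda^{0.96}$. Plancherel's theorem gives the bound $CL^d\lambda^{-0.02}$.

For (iii), we may assume by (i) that $a_{\mathbf n'}$ is within $\lambda^{0.92}$ of some $a\in\mathcal A$. By (4.2), $T\tilde h_{\mathbf n'}=e^{i\psi_a}F$, where $|F|\le CL^d$ and $\operatorname{Lip}F\le CL^d\lambda^{0.92}$. The inner product equals

$$\int\chi\,\exp\Big(i\sum_j\varphi_j^{a_{\mathbf n}-a}\Big)\prod_jw_j\ \overline{F(\varpi)}\,d\xi .$$

Some component $j$ of $a_{\mathbf n}-a$ has norm at least $\lambda^{0.94}/2$. Lemma 4.1, with $Y=\partial_j$ and $G=1$, gives the bound.

*Step 3: summation without loss.* In fixed linear coordinates, partition each $\mathcal A_j$ into cubes of side $\lambda^{0.96}$. Translate the partition so that any two of the $a_{j,n}$ that lie in different cubes are at least $\lambda^{0.94}$ apart. This is possible for small $\kappa$, because a random translate fails with probability $O(K^2\lambda^{-0.02})$.

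For $j\in H$ and a cube $D$, let $h_{j,D}$ be the sum of the pieces with $a_{j,n}\in D$. For a tuple $\mathbf D=(D_j)$ of occupied cubes, put $h_{\mathbf D}=(h_{j,D_j})_{j\in H}$. By (iii),

$$\|Th^*\|_2^2\le\sum_{\mathbf D}\|Th_{\mathbf D}\|_2^2+CK^{2d}\lambda^{-c}. \tag{4.8}$$

We claim that

$$\|Th_{\mathbf D}\|_2\le\big(B(\lambda^{0.98})+C\tau\big)\prod_{j\ne l}\|h_{j,D_j}\|_2+CK^d\lambda^{-c}. \tag{4.9}$$

If (i) applies to every $a_{\mathbf n}$ in $\prod D_j$, this is clear. Otherwise there is $a\in\mathcal A$ within $O(\lambda^{0.96})$ of all of them. By (4.2) and (ii),

$$\|Th_{\mathbf D}\|_2\le\|\Pi_{\lambda^{0.98}}T(M_{-a}h_{\mathbf D})\|_2+CK^d\lambda^{-c}.$$

Since $a_l=0$, the $l$-th factor of $M_{-a}h_{\mathbf D}$ is still $\Theta_0h_l$. By Lemma 4.3 at scale $\lambda$, replacing it with $h_l$ costs at most $C\tau\prod_{j\ne l}\|h_{j,D_j}\|_2$. The definition of $B$ now gives (4.9).

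Orthogonality of the pieces gives

$$\sum_{\mathbf D}\prod_{j\ne l}\|h_{j,D_j}\|_2^2\le1 .$$

Combining this with (4.7)–(4.9) and Minkowski's inequality, we obtain

$$\|\Pi_\lambda Th\|_2\le B(\lambda^{0.98})+C\tau+CK^{2d}\lambda^{-c/2}.$$

As $K=\lambda^{2C_0\kappa}$, the last term is $O(\tau)$ once $\kappa$ is small enough. This proves (4.6). ∎

## 5. STABILITY ANALYSIS

**Definition 5.1.** A payoff $f$ is *admissible* if it is bounded and Borel, and $\{f(x,\cdot):x\in X\}$ is totally bounded in $L^1(\mu)$ for every probability $\mu$ on $\Xi$.

A bounded Borel payoff is admissible in each of the following cases.

- The set $X$ is finite.
- The set $X$ is compact and $f$ is continuous in $x$.
- The sections form a VC-subgraph class [15, Theorem 2.6.7].

The last case includes all bounded semialgebraic payoffs. It therefore covers bounded mixed-integer linear recourse functions whose integer variables range over a fixed finite set, even with a random recourse matrix.

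From now on $f$ is admissible, and we normalize $|f|\le1$ in the proofs. Write $F_\sigma(\xi)=f(\sigma(\pi(\xi)),\xi)$. Fix a prior $\mu$ with an everywhere positive density. Every convergent sequence of priors is uniformly absolutely continuous with respect to $\mu$. Thus bounded functions that are close in $L^1(\mu)$ are uniformly close in mean along such a sequence.

**Lemma 5.2.** For each $\epsilon>0$ there are policies $\sigma_1,\dots,\sigma_N$ with the following property. For every policy $\sigma$ there is a Borel map $\iota:\mathbb R^m\to\{1,\dots,N\}$ such that

$$\int\Big|F_\sigma-\sum_n1_{\{\iota(\pi)=n\}}F_{\sigma_n}\Big|\,d\mu\le3\epsilon .$$

**Proof.** Let $\mu_y$ be the conditional law of $\mu$ given $\pi=y$. Start with any policy $\sigma_1$. Whenever possible, choose $\sigma_{n+1}(y)$ so that its section of $f$ is farther than $\epsilon$, in $L^1(\mu_y)$, from those of $\sigma_1(y),\dots,\sigma_n(y)$. Otherwise put $\sigma_{n+1}(y)=\sigma_1(y)$. The Jankov–von Neumann theorem [3, Proposition 7.49] allows a Borel choice that obeys this rule for almost every $y$.

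By total boundedness, for almost every $y$ the chosen sections eventually form an $\epsilon$-net. Take $N$ so large that the first $N$ do so outside a set of readings of probability $\epsilon$. Let $\iota(y)$ be the first index of a nearest section. ∎

**Proposition 5.3.** Let $P^k\to P$. Obtain $Q^k$ from $P^k$ by replacing each nonresonant marginal $P^k_j$ with $P_j$. Then for every bounded Borel function $F$,

$$\sup_{|g|\le1}\Big|\int g(\pi)\,F\,d(P^k-Q^k)\Big|\longrightarrow0, \tag{5.1}$$

where $g$ ranges over Borel functions. Consequently

$$\sup_\sigma\Big|\int F_\sigma\,d(P^k-Q^k)\Big|\longrightarrow0. \tag{5.2}$$

**Proof.** Approximate $F$ boundedly in $L^1(\mu)$ by smooth functions with compact support in the regular set. A partition of unity then reduces (5.1) to the case $F=\chi$, with $\chi$ as in Section 4.

Change one nonresonant marginal at a time. The resulting signed densities have the form $\prod_jh_j^k$. Each factor is uniformly integrable, and $h_l^k\to0$ weakly in $L^1(U_l)$ for one nonresonant index $l$.

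Given $\epsilon>0$, truncate all the factors at a height $M$, with $L^1$ errors at most $\epsilon$. Every subsequence has a further subsequence along which the truncated $l$-th factor converges weakly. Its limit is bounded by $M$ and has $L^1$ norm at most $\epsilon$; subtract this limit. Up to an error $O(\epsilon)$ that is uniform in $g$, we may therefore assume that all factors are bounded by $2M$ and that $[h_l^k]\to0$.

On $U$, both $\pi$ and the coordinates outside $H$ are functions of $\varpi$. So the integral in question is at most a constant, depending on $M$, times $\|T((h_j^k)_{j\in H})\|_2$. This tends to zero by Theorem 4.4. Since $\epsilon$ is arbitrary, (5.1) holds.

For (5.2), apply Lemma 5.2, and then apply (5.1) to the finitely many functions $F_{\sigma_n}$. ∎

Errors in the nonresonant marginals are thus harmless. We now show that errors in the resonant ones can transmit any rounding. The random offsets in the proof are a form of dithering, a standard device in lattice coding [7].

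**Lemma 5.4.** Let $P$ be a prior, $b$ a rounding and $\epsilon>0$. There are priors $P^k\to P$ and Borel maps $\beta_k$ on $\mathbb R^m$ such that

$$\limsup P^k\big(\beta_k(\pi)\ne b\big)\le2\epsilon .$$

Only the resonant marginals are changed, and the ratios $dP^k/dP$ are uniformly bounded.

**Proof.** Assume $R\neq\emptyset$. Choose $a\in\mathcal A$ with $a_j\not\equiv0$ for every $j\in R\cap H$. For these $j$, let $\varphi_j$ be a primitive of $a_j$ on each interval between its poles. For $j\notin H$ let $\varphi_j(s)=s$.

The function $\Phi=\sum_{j\in R}\varphi_j$ is a function of $\pi$ near every regular point. Hence there are Borel functions $\psi_1,\dots,\psi_N$ such that

$$E_0=\big\{\Phi\notin\{\psi_1(\pi),\dots,\psi_N(\pi)\}\big\}\quad\text{satisfies}\quad P(E_0)<\epsilon .$$

Label the values of each $b_j$ by integers in $\{0,\dots,L-1\}$, with $L\ge2$. The number $\sum_{j\in R}b_jL^{-j}$ is a multiple of $L^{-d}$, and its class modulo $1$ determines $b$. Fix $\eta>0$ with $4Nd\eta L^d<\min(\epsilon,1)$. For $t>0$ and $\omega\in(\mathbb R/\mathbb Z)^R$, put

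$$u_j(s)=\eta^{-1}\,1\big\{t\varphi_j(s)-b_j(s)L^{-j}-\omega_j\in[0,\eta)\bmod1\big\},\qquad P^{t,\omega}=\prod_{j\in R}u_j\cdot P .$$

Each $\varphi_j$ maps absolutely continuous measures to absolutely continuous measures. By the Riemann–Lebesgue lemma for periodic functions, $u_jP_j\to P_j$ setwise as $t\to\infty$, uniformly in $\omega$.

Given a reading $y$, decode as follows. Find the first $n$ for which $t\psi_n(y)-\sum\omega_j$ is within $d\eta$ of $L^{-d}\mathbb Z$, and read $b$ from the nearest multiple of $L^{-d}$. If this fails, return any label.

Under $P^{t,\omega}$, a candidate with $\psi_n(\pi)=\Phi$ passes the test and gives the correct label. An error is therefore possible only on

$$E_t=E_0\cup\bigcup_n\Big\{\psi_n(\pi)\ne\Phi,\ \ \operatorname{dist}\big(t(\psi_n(\pi)-\Phi),\,L^{-d}\mathbb Z\big)\le2d\eta\Big\}.$$

This set does not depend on $\omega$. The average of $P^{t,\omega}(E_t)$ over $\omega$ is thus exactly $P(E_t)$. By bounded convergence, the average of $P(E_t)$ over $t\in[k,2k]$ has upper limit at most $P(E_0)+4Nd\eta L^d<2\epsilon$.

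For large $k$, choose $t\in[k,2k]$ and $\omega$ with $P^{t,\omega}(E_t)\le2\epsilon$. Let $P^k$ be the normalization of $P^{t,\omega}$. The normalizing constants tend to $1$, and the assertions follow. ∎

**Theorem 5.5.** Let $\pi$ be real analytic, $f$ admissible, and $P$ a product of absolutely continuous probabilities on the intervals $\Xi_j$.

(a) For every sequence of such priors with $P^k\to P$,

$$v(\pi,P)\le\liminf v(\pi,P^k)\le\limsup v(\pi,P^k)\le v^+(\pi,P).$$

(b) Every $\gamma$ with $v(\pi,P)\le\gamma<v^+(\pi,P)$ is the limit of $v(\pi,P^k)$ along some such sequence. The sequence can be chosen with $dP^k/dP$ uniformly bounded and with the nonresonant marginals unchanged.

(c) Let $\hat\pi=(\pi,\xi_R)$. If $X$ is countable, or if $f$ is continuous in $x$, then $v^+(\pi,P)=v(\hat\pi,P)$.

**Proof.** (a) The expected payoff of a fixed policy converges, by setwise convergence. This gives the lower bound.

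For the upper bound, (5.2) allows us to replace $P^k$ with $Q^k$. Fix $\epsilon>0$. Lemma 5.2 and uniform absolute continuity give policies $\sigma_1,\dots,\sigma_N$ such that, for all $k$,

$$v(\pi,Q^k)\le\epsilon+\sup_\iota\int\sum_n1_{\{\iota(\pi)=n\}}F_{\sigma_n}\,dQ^k .$$

Let $\mu'$ be the prior with marginals $\mu_j$ for $j\in R$ and $P_j$ for $j\notin R$. Put $G_n=\mathbb E_{\mu'}[F_{\sigma_n}\mid\hat\pi]$. The densities of $Q^k$ and $P$ with respect to $\mu'$ depend only on $\xi_R$. Hence $G_n$ is also the conditional expectation under each $Q^k$ and under $P$. It follows that

$$\limsup v(\pi,Q^k)\le\epsilon+\lim\int\max_nG_n\,dQ^k=\epsilon+\int\max_nG_n\,dP .$$

Take a refining sequence of roundings $b$ that generates the $\sigma$-field of $\xi_R$. By martingale convergence, the last integral is the limit of

$$\int\max_n\mathbb E_P[F_{\sigma_n}\mid\pi,b]\,dP .$$

Each of these numbers is the payoff of a policy based on $(\pi,b)$, so it is at most $v^+(\pi,P)$. Let $\epsilon\to0$.

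(b) Choose a rounding $b$ and a policy $\sigma(y,b)$ whose payoff under $P$ exceeds $\gamma+5\epsilon$, for some $\epsilon>0$. Take $P^k$ and $\beta_k$ from Lemma 5.4. The policy $y\mapsto\sigma(y,\beta_k(y))$ uses only the measurement $\pi$. By setwise convergence and the decoding bound, its payoff under $P^k$ has lower limit at least $\gamma+\epsilon$. So $v(\pi,P^k)>\gamma$ for large $k$.

The value is continuous in total variation. Along the path

$$\bigotimes_j\big((1-t)P_j+tP_j^k\big),\qquad0\le t\le1,$$

it therefore equals $\gamma$ at some $t_k$. These priors have all the required properties.

(c) Clearly $v^+(\pi,P)\le v(\hat\pi,P)$. Under either hypothesis, bounded convergence shows that the payoff of a policy based on $\hat\pi$ is approximated by payoffs of such policies with finitely many values. A policy with finitely many values agrees, outside a set of arbitrarily small probability, with a function of $(\pi,b)$ for a suitable rounding $b$. ∎

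**Remark 5.6.** These results also address the robustness of policies, the analogue for $(*)$ of [2, Theorem 5.6]. If a policy that is optimal for $P$ is used under $P^k$, the supremum of its possible limiting regrets is exactly $v^+(\pi,P)-v(\pi,P)$. If only nonresonant marginals are in error, (5.2) shows that policies that are nearly optimal for $P^k$ are nearly optimal for $P$ as well.

**Remark 5.7.** For discontinuous payoffs the roundings cannot be replaced by exact readings. Let $\pi=\xi_1+\xi_2$ and $f(x,\xi)=1_{\{x=\xi_1\}}$. This payoff is admissible, and $v^+(\pi,P)=0$, whereas $v(\hat\pi,P)=1$.

## 6. ON THE EXAMPLES

The newsboy's payoff is bounded and semialgebraic, so it is admissible.

**Theorem 6.1.** Let $P$ be any prior in Example 2.1. Then $P^k\to P$ implies $v(\pi_B,P^k)\to v(\pi_B,P)$, and the expected payoffs converge uniformly over all policies. For $\pi_A$, the supremum of the limit values is the perfect information value $(r-c)\mathbb E_P\xi_1$, which is strictly larger than $v(\pi_A,P)$.

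**Proof.** The kernel of $D\pi_B$ is spanned by $\partial_2-\xi_3\partial_1$ and $\partial_3-\xi_2\partial_1$. All indices are hidden, and (3.1) reads

$$a_2(\xi_2)=\xi_3\,a_1(\xi_1),\qquad a_3(\xi_3)=\xi_2\,a_1(\xi_1).$$

This forces $a=0$. Hence $R=\emptyset$, and (5.2) applies with $Q^k=P$.

For $\pi_A$ every index is resonant. We have

$$(r-c)\xi_1-f(x,\xi)\ge\min(c|x-\xi_1|,K)\ge0 .$$

Ordering the right endpoint of the cell of $\xi_1$ in a fine rounding makes the left side uniformly small. Thus $v^+=(r-c)\mathbb E_P\xi_1$. The posterior of $\xi_1$ given $\pi_A$ is almost surely atomless, so the same inequality shows that $v<v^+$. Theorem 5.5 completes the proof. ∎

**Theorem 6.2.** In Example 2.2 we have $R=\{1,2\}$. For the uniform prior and the payoff $f(x,\xi)=-(x-\xi_3)^2$, $x\in[0,1]$, the supremum of the limit values is $-1/24$.

**Proof.** The kernel of $D\pi$ is spanned by $\partial_3-\partial_4$ and $\xi_1(\partial_1-\partial_2)-(\xi_3+\xi_4)\partial_3$. The first field forces $a_3$ and $a_4$ to equal one constant $e$. The second gives

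$$\xi_1\big(a_1(\xi_1)-a_2(\xi_2)\big)=e\,(\xi_3+\xi_4).$$

So $e=0$, and $a_1=a_2$ is an arbitrary constant. Observing $\hat\pi$ therefore amounts to observing $\xi_1$, $\xi_2$ and $\xi_3+\xi_4$. The optimal decision is then $(\xi_3+\xi_4)/2$, and its mean squared error is $1/24$. Apply Theorem 5.5. ∎

**Remark 6.3.** In Example 2.2 all four indices are resonant for $\hat\pi$. So the upper bound cannot be obtained by conditioning on $\xi_R$ and then applying a theorem for measurements without resonances. This is why Theorem 4.4 is needed in the form given.

## 7. STABILITY OF SENSORS

The stability theorem for sensors in [2] takes their weak convergence as a hypothesis. We can now say exactly when this hypothesis follows from convergence of the priors.

**Theorem 7.1.** For a real analytic $\pi$ and a prior $P$, the following are equivalent.

(i) $S(\pi,P^k)\to S(\pi,P)$ weakly whenever $P^k\to P$.

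(ii) $v(\pi,P^k)\to v(\pi,P)$ for every admissible payoff whenever $P^k\to P$.

(iii) $\xi_R$ is $P$-almost surely a Borel function of $\pi(\xi)$.

**Proof.** Under (iii) a rounding adds no information, so $v^+=v$. Theorem 5.5(a) then gives (ii).

Assume (ii). The barycentres of the sensors are the tight family $P^k$, so the sensors are tight. Let $S$ be a weak limit point. Apply (ii) to a choice between two actions, with payoffs a bounded continuous function $F$ and a constant $t$. It shows that the bounded continuous function

$$Q\longmapsto\max\Big(\int F\,dQ,\ t\Big)$$

has the same integral under $S$ and under $S(\pi,P)$. As $t$ varies, these integrals determine the law of $\int F\,dQ$. By the Cramér–Wold theorem they determine the joint laws for finitely many $F$, and hence the sensor. (That values determine a sensor goes back to Blackwell [4].) Thus $S=S(\pi,P)$, which proves (i).

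Suppose that (iii) fails, and choose $j\in R$ such that $\xi_j$ is not almost surely a function of $\pi$. Take $f(x,\xi)=-(x-\arctan\xi_j)^2$ on $X=[-2,2]$. By Theorem 5.5(c), $v(\pi,P)<0=v^+(\pi,P)$. By part (b), the values fail to converge to $v(\pi,P)$ along some sequence $P^k\to P$. They are the integrals, against the sensors, of the bounded continuous function $Q\mapsto-\operatorname{Var}_Q(\arctan\xi_j)$. So (i) fails. ∎

The same gap limits what can be learned about the value from independent samples of $\xi$.

**Corollary 7.2.** Let $\pi$ be real analytic and $f$ admissible.

(a) For every sample size and every estimator of $v(\pi,\cdot)$, the supremum of the mean absolute error over the priors in any setwise neighbourhood of $P$ is at least $\tfrac12\big(v^+(\pi,P)-v(\pi,P)\big)$.

(b) Consider the priors on a fixed compact box whose marginal densities are bounded by a fixed constant. If $v^+=v$ at each of them, in particular if $R=\emptyset$, then the value has a uniformly consistent estimator on this class.

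**Proof.** (a) We may assume that the estimator is bounded. Take $P^k$ from Theorem 5.5(b), with limit value $\gamma$. For a fixed sample size, the law of the sample under $P^k$ converges setwise to its law under $P$. The expectation of the estimator therefore converges as well. Its biases at $P$ and at $P^k$ differ in the limit by $\gamma-v(\pi,P)$. Let $\gamma$ increase to $v^+(\pi,P)$.

(b) The class is weakly compact, and weak and setwise convergence agree on it. By Theorem 5.5(a), the value is uniformly continuous on it in the Prohorov metric. On a compact box, empirical measures converge in this metric in probability, uniformly over the underlying law. Choose a prior nearest to the empirical measure from a finite net of the class, with mesh tending to zero as the sample size grows. The value of that prior is the required estimator. ∎
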